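# Exact minimax accuracy of mode estimation without differentiability for strongly mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a density on the real line which, near its mode, is a possibly asymmetric power peak of unknown order $\gamma$ plus a remainder bounded by $L|x|^s$, with $s>\gamma$ and $L$ known. The observations have bounded bivariate densities and are strongly mixing at rate $k^{-\rho}$. Accuracy is measured, in a local minimax sense, by the shortest fixed-length interval that misses the mode with at most a prescribed probability on each side. For $\gamma>1/2$, which covers Laplace and normal peaks, and $\rho>\min(2,2s)$, we find this accuracy with its exact constant and construct an asymptotically normal estimator that attains it. It equals the accuracy for independent data, and the condition on $\rho$ is necessary for this equality. For $\gamma=1/2$ we find the exact constant whenever $\rho>1$, $\rho\neq2$. We also determine the minimax exponent for all $0<\gamma<s$ and $\rho>0$.

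**Keywords:** Mode estimate; Frequency polygon; Peak index; Mixing condition; Exact minimax constant; Asymptotic normality.

## 1. Introduction

For independent data and a smooth density, the kernel estimator of the mode is asymptotically normal (Parzen, 1962), and its best kernel is known (Eddy, 1980). Minimax rates are given by (Romano, 1988), (Tsybakov, 1990) and (Donoho and Liu, 1991). Peaks that are not smooth are studied by (Ehm, 1996) and (Abraham et al., 2003), and (Ziegler, 2003) proves asymptotic normality at a kink that is symmetric to second order. When the density drops like $|x|^\gamma$ up to constant factors, (Arias-Castro et al., 2022) show that the minimax rate is $n^{-1/(2\gamma+1)}$. For unimodal densities, (Paul and Kuchibhotla, 2025) give confidence sets that reach this rate up to logarithms. The rates closest to ours are those of (Neumann, 1997) and (Goldenshluger et al., 2006), for locating a singularity of known order from independent data or in white noise. We know of no exact minimax constant for the nonparametric mode problem, even under independence.

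Our starting point is (Younso), which maximizes the frequency polygon of a strongly mixing sample. For a Lipschitz density with peak index $\beta=1/\gamma$, it states the almost sure rate $(\log n/n)^{\beta/3}$ under fast enough polynomial mixing. It also seeks asymptotic normality without differentiability. However, its Theorem 4.4 is not centered at the mode, and the proof gives one statistic both a zero limit and a nondegenerate normal limit. We use none of its results.

That paper leads to three questions. How accurately can a possibly non-differentiable mode be located? Can an asymptotically normal estimator reach this accuracy? How much dependence can be allowed without loss? We answer them for densities with

$$f(\theta+x)=a-c_\pm|x|^\gamma+O(|x|^s),\qquad x\to0^\pm .$$

This local expansion is not assumed in (Younso). On the other hand, we need no moments, and no continuity away from $\theta$. For $\gamma>1/2$ and $\rho>\min(2,2s)$, the best accuracy is an explicit multiple of $n^{-(s+1-\gamma)/(2s+1)}$. At a Laplace peak this is $n^{-2/5}$. When $s\ge1$, the condition $\rho>2$ is necessary and sufficient for dependence to cost nothing.

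Several tools are borrowed. The accuracy criterion is that of (Huber, 1968). Matching a soft-thresholded kernel with a hardest pair of hypotheses comes from the theory of linear functionals (Sacks and Ylvisaker, 1978; Donoho, 1994; Armstrong and Kolesár, 2018). Our first step adapts the multiscale search of (Arias-Castro et al., 2022), and our last is Le Cam's one-step correction with a rounded pilot.

All results are in probability or in distribution. For $\gamma<1/2$ we obtain only the exponent. In that range even the parametric problem has a non-Gaussian limit (Dachian et al., 2018).

## 2. Notations and assumptions

Fix positive numbers $s,L,\delta,M,\rho$, and put $\ell=\lceil\log n\rceil$. A *shape* is a vector $\eta=(a,c_-,c_+,\gamma)$ with positive entries. We write $\psi(x)=c_\pm|x|^\gamma$ for $\pm x\ge0$. A shape is *admissible* if

$$\gamma<s,\qquad L\delta^s<\psi(\pm\delta),\qquad \psi(\pm2\delta)<a,\qquad 4a\delta<1 .$$

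Given $\gamma<s$, the other conditions hold for all small $\delta$. Let $\mathcal P(\eta)$ be the set of laws of sequences $\{X_i:i\ge1\}$ with a common density $f$ such that, for some $\theta\in\mathbb R$:

**H1.** $W(x):=f(\theta+x)-a+\psi(x)$ satisfies $|W(x)|\le L|x|^s$ for $|x|\le\delta$.

**H2.** $f(\theta+x)\le a-L\delta^s$ for $|x|>\delta$.

**H3.** For $i\ne j$, $(X_i,X_j)$ has a density with $|f_{i,j}(x,y)-f(x)f(y)|\le M$.

**H4.** The strong mixing coefficients satisfy $\alpha(k)\le Mk^{-\rho}$ for $k\ge1$.

H3 and H4 are the dependence conditions of (Younso). The letters $c,C$ denote positive constants that may change from line to line. For admissible $\eta$, H1 and H2 give

$$f(\theta+x)\le a-c\min(|x|,\delta)^\gamma. \tag{2.1}$$

Thus $\theta$ is the unique mode, and the peak index is $1/\gamma$. We treat two models together. In the *general model* all shapes are allowed. In the *symmetric model* it is known that $c_-=c_+$, although $W$ need not be even.

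**The risk.** Fix $p\in(0,1/2)$ and let $z=\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function. Let $\mathcal P_n(\eta)$ be the union of the $\mathcal P(\eta')$ over the shapes of the model with $|\eta'-\eta|\le\ell^{-2}$. Define $R_n(\eta)$ as the infimum of the $w>0$ for which some estimator $T_n=T_n(X_1,\dots,X_n)$ satisfies

$$\mathbb P(T_n>\theta+w)\le p,\qquad \mathbb P(T_n<\theta-w)\le p\qquad\text{for all }\mathbb P\in\mathcal P_n(\eta).$$

The minimax $(1-p)$-quantile of $|T_n-\theta|$ lies between the values of $R_n$ at the levels $p$ and $p/2$.

**The kernel.** Let $1/2<\gamma<s$. In the general model, let $V$ be the span of $1$, $|x|^\gamma1_{x<0}$, $|x|^\gamma1_{x>0}$ and $\psi(x)\log|x|$. In the symmetric model, let it be the span of $1$, $|x|^\gamma$ and $|x|^\gamma\log|x|$. Put $\operatorname{soft}(y;b)=\operatorname{sgn}(y)(|y|-b)_+$ and

$$K_v(x)=\operatorname{soft}\big(\psi'(x)-v(x);\,L|x|^s\big),\qquad J=\min_{v\in V}\|K_v\|_2 .$$

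Let $K=K_{v^*}$ attain the minimum, and set $N=\int K\psi'$ and

$$\mu=\frac{s+1-\gamma}{2s+1},\qquad h_n(\eta)=\Big(\frac{az^2}{nJ^2}\Big)^{1/(2s+1)},\qquad w_n(\eta)=h_n(\eta)^{s+1-\gamma}=\Big(\frac{az^2}{nJ^2}\Big)^{\mu}. \tag{2.2}$$

**The noise of a bin.** For an interval $I$, let $D(I)=\#\{i\le n:X_i\in I\}/(n|I|)$ and $f(I)=|I|^{-1}\int_If$. For $0<x\le1$ define $\nu(x)>0$ by

$$n\nu(x)^2=\max\Big\{x^{-1},\ \max_{1\le m\le n^{1/(1+\rho)}}\min(m,\,m^{1-\rho}x^{-2})\Big\}, \tag{2.3}$$

where $m$ is real. Then $\nu$ is nonincreasing and $x\nu(x)$ is nondecreasing. The inner maximum equals $\min(n^{1/(1+\rho)},x^{-2/\rho})$ if $\rho\ge1$, and $\min(n^{1/(1+\rho)},n^{(1-\rho)/(1+\rho)}x^{-2})$ if $\rho\le1$. Hence the solution of $\nu(x)=x^u$ is $x=n^{-\kappa(u)}$, where

$$\kappa(u)=\begin{cases}\min\Big\{\dfrac1{2u+1},\ \dfrac{\rho}{2u(1+\rho)}\Big\},&0<u\le1,\\[3mm]\min\Big\{\dfrac1{2u+1},\ \dfrac{\rho}{2(1+u\rho)},\ \dfrac{\rho}{(1+\rho)(1+u)}\Big\},&u\ge1.\end{cases}$$

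We put $r=n^{-\kappa(\gamma)}$. Note that $\kappa(u)=1/(2u+1)$ exactly when $\rho\ge\min(2,2u)$.

**The estimator.** It has three steps. If a step is undefined, the output is $0$.

*Step 1.* Let $j_0=\lceil\log_2\ell\rceil$. Let $t_{j_0}$ be the midpoint of a fullest dyadic bin of width $2^{-j_0}$, which is a mode of the frequency polygon. For $j>j_0$, let $t_j$ be the midpoint of a fullest dyadic bin of width $2^{-j}$ among those whose midpoints are within $\ell2^{-j}$ of $t_{j-1}$. Put $\tilde\theta=t_{\lceil\log_2n\rceil}$.

*Step 2.* Given a width $h$, round $\tilde\theta$ down to a multiple $t$ of $h/\ell^2$. Consider the six intervals with endpoints $t$ and $t\pm2^kh$, $k=0,1,2$. Find the function

$$x\mapsto a'-c'_\pm|x-\theta'|^{\gamma'_\pm}\qquad(\pm(x-\theta')\ge0)$$

whose average over each of these intervals $I$ equals $D(I)$, subject to $|\theta'-t|\le h/\ell$, $c'_\pm>0$ and $\ell^{-1/2}\le\gamma'_\pm\le s$. Put

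$$\bar\theta=\theta',\qquad\bar\eta=(a',\,c'_-h^{\gamma'_--\gamma'_+},\,c'_+,\,\gamma'_+).$$

In the symmetric model, replace the second entry by $c'_+$. Let $\bar f=a'-\bar\psi(\cdot-\bar\theta)$, where $\bar\psi$ corresponds to $\bar\eta$.

*Step 3.* Use Step 2 with the width $h_0=n^{-1/(2s+1)}$. Round the entries of $\bar\eta$ down to multiples of $\ell^{-2}$, obtaining $\hat\eta$. Compute $\hat\gamma$, $\hat N$, $\hat h=h_n(\hat\eta)$ and $\hat K$ from $\hat\eta$, and clip the values of $\hat K$ to $[-\ell,\ell]$. With $F_n$ the empirical distribution function, set

$$\hat\theta_n=\bar\theta+\frac1{\hat h^{\hat\gamma}\hat N}\int\hat K\Big(\frac{x-t}{\hat h}\Big)\big(dF_n(x)-\bar f(x)\,dx\big). \tag{2.4}$$

Within either model, this estimator uses only $s$, $L$ and $p$.

## 3. Preliminaries

**Lemma 3.1.** *For $1/2<\gamma<s$, the kernel $K$ exists, is unique and nonzero, and depends continuously on $\eta$ in $L^2$. Locally uniformly in $\eta$, it has bounded support and $|K(x)|\le C|x|^{-1/2}$. Moreover,*

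$$\int Kv=0\quad(v\in V),\qquad J^2=2\mu N,\qquad L\int|K(x)||x|^s\,dx=(1-2\mu)N.$$

The next three lemmas hold along any sequence of laws $\mathbb P_n\in\mathcal P(\eta_n)$ such that $\eta_n$ tends to an admissible shape $\eta_0$. We drop the index from $\eta_n$ and write $S_n(\phi)=\sum_{i\le n}(\phi(X_i)-\mathbb E\phi(X_i))$.

**Lemma 3.2.** *For each $\epsilon>0$ there is $c>0$ such that, uniformly over intervals with $|I|\le1$,*

$$\mathbb P\big(|D(I)-f(I)|>n^\epsilon\nu(|I|)\big)=O(n^{-c}).$$

**Lemma 3.3.** *Suppose that $\|\phi_n\|_2\to\sigma\ge0$, that $\|\phi_n\|_\infty=o(\sqrt n)$, and that for some $b>0$,*

$$|\phi_n(\theta+x)|\le C|x|^{-1/2}1_{\{|x|\le Cn^{-b}\}}.$$

*If $\rho>2$ or $b>1/(1+\rho)$, then $S_n(\phi_n)/\sqrt{na}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.*

For a fixed kernel, results of this kind are classical; see (Bosq et al., 1999).

To describe Step 2, define for $\xi=(A,u,C_-,C_+,\gamma_-,\gamma_+)$ the function $U_\xi(y)=A-C_\pm|y-u|^{\gamma_\pm}$, $\pm(y-u)\ge0$. With $x=t+hy$, write

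$$a-\psi(x-\theta)=a+h^\gamma U_{\xi_n}(y),\qquad \bar f(x)=a+h^\gamma U_{\bar\xi}(y).$$

Thus $\xi_n=(0,(\theta-t)/h,c_-,c_+,\gamma,\gamma)$. Let $Z$ be the maximum of $|D(I)-f(I)|$ over the six intervals.

**Lemma 3.4.** *Let $n^\epsilon r\le h\le n^{-\epsilon}$ for some $\epsilon>0$. With probability tending to one, $t$ takes one of two deterministic values, $|t-\theta|\le2h/\ell^2$, Step 2 has a unique solution, and*

$$|\bar\xi-\xi_n|\le Ch^{-\gamma}(h^s+Z),\qquad |\bar\theta-\theta|\le Ch^{1-\gamma}(h^s+Z).$$

For the lower bounds, fix an admissible $\eta$. Choose a positive density $f_0$ that equals $a-\psi$ on $[-2\delta,2\delta]$ and is at most $a-\min\psi(\pm\delta)$ elsewhere. The *affinity* of two laws is one minus the total variation distance between the corresponding laws of $(X_1,\dots,X_n)$.

The next lemma is a converse to Lemma 3.2. It says that dependence can hide a perturbation below $\nu$ at all scales at once.

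**Lemma 3.5.** *Let $f_0+\Delta_0+\Delta_1$ be a density depending on $n$, where $\Delta_0$ and $\Delta_1$ vanish outside an interval shrinking to $0$. Suppose that, for some $\epsilon>0$ and $\sigma\ge0$,*

$$\|\Delta_0\|_\infty\to0,\qquad n\|\Delta_0\|_2^2\to a\sigma^2,\qquad |\Delta_1(x)|\le n^{-\epsilon}\nu(|x|\vee n^{-1}).$$

*Then, for large $n$, there are stationary sequences with marginal densities $f_0$ and $f_0+\Delta_0+\Delta_1$ that satisfy H3 and H4 and have affinity at least $2\Phi(-\sigma/2)-o(1)$.*

## 4. Main results

All four theorems hold in both models. The first gives asymptotic normality and a confidence interval.

**Theorem 4.1.** *Let $\rho>\min(2,2s)$. Along any sequence $\mathbb P_n\in\mathcal P(\eta_n)$ such that $\eta_n$ tends to an admissible shape with $\gamma>1/2$,*

$$\frac z{2\mu}\left(\frac{\hat\theta_n-\theta}{w_n(\eta_n)}-B_n\right)\xrightarrow{\mathcal D}\mathcal N(0,1),$$

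*where $B_n=N^{-1}h_n^{-s}\int K(y)W(h_ny)\,dy$ satisfies $|B_n|\le1-2\mu$ for large $n$. The interval $\hat\theta_n\pm w_n(\hat\eta)$ misses $\theta$ on each side with probability at most $p+o(1)$.*

For a fixed density with $W(x)=o(|x|^s)$, the bias $B_n$ tends to $0$. The next theorem shows that no estimator does better and that the mixing condition is exact.

**Theorem 4.2.** *Let $\eta$ be admissible with $\gamma>1/2$. If $\rho>\min(2,2s)$, then*

$$R_n(\eta)\sim w_n(\eta)=\Big(\frac{az^2}{nJ^2}\Big)^{(s+1-\gamma)/(2s+1)}.$$

*The same equivalence holds when $\mathcal P_n(\eta)$ is restricted to independent sequences. If $\rho\le\min(2,2s)$, then $\liminf R_n(\eta)/w_n(\eta)>1$.*

**Corollary 4.1.** *In the symmetric model, for admissible $\eta$ with $\gamma>1/2$ and for $\rho>\min(2,2s)$,*

$$R_n(\eta)\sim\frac L{\gamma c_+}\left(\frac{(2\gamma-1)(2s+1)(s+\gamma)}{4(s+1-\gamma)^2}\cdot\frac{az^2}{L^2n}\right)^{(s+1-\gamma)/(2s+1)}.$$

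*Knowing $\eta$, and knowing that the data are independent, does not improve this value.*

At peak index $2$, the mixing exponent enters the constant.

**Theorem 4.3.** *Let $\eta$ be admissible with $\gamma=1/2$, and let $\rho>1$, $\rho\ne2$. Then*

$$R_n(\eta)\sim z\sqrt{\frac{8a}{\chi\,(c_-^2+c_+^2)\,n\log n}},\qquad \chi=\begin{cases}\dfrac{2s-1}{2s+1},&\rho>2,\\[3mm]\min\Big\{\dfrac{2s-1}{2s+1},\ \dfrac{\rho-1}{\rho+1}\Big\},&1<\rho<2.\end{cases}$$

The last theorem covers every peak index and every polynomial mixing rate.

**Theorem 4.4.** *For every admissible $\eta$ and every $\rho>0$, we have $R_n(\eta)=n^{-\mu^*+o(1)}$, where*

$$\mu^*=\max\Big\{\kappa(\gamma),\ \ (s+1-\gamma)\kappa(s),\ \ \frac{\rho+2-2\gamma}{2(1+\rho)}\,1_{\{2\gamma\le\rho\le\min(2,2s)\}}\Big\}.$$

**Remark.** All lower bounds use stationary sequences, so assuming stationarity changes none of these results.

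### 4.1. Examples

For a symmetric peak of Laplace type ($\gamma=1$, $s=2$) and for a smooth peak ($\gamma=2$, $s=3$), with $\rho>2$, Corollary 4.1 gives respectively

$$R_n\sim\frac L{c_+}\Big(\frac{15az^2}{16L^2n}\Big)^{2/5},\qquad R_n\sim\frac L{2c_+}\Big(\frac{105az^2}{16L^2n}\Big)^{2/7}.$$

In the second case $K$ is a rescaled derivative of the biweight kernel. Here it is optimal against all estimators, whereas (Eddy, 1980) optimizes among kernel estimators.

For $\gamma=0.6$, $s=1$ and $\rho=1.5$, the three terms in Theorem 4.4 are $5/11$, $0.42$ and $0.46$. The best bin width in Step 2 is then $n^{-0.4}$, although bias and noise balance at $n^{-0.3}$. So under slow mixing, that balance can give the wrong rate for the mode.

## 5. Proofs

**Proof of Lemma 3.1.** Since $s>\gamma$, the function $K_v$ has bounded support and is $O(1+|x|^{\gamma-1})$, locally uniformly in $\eta$ and in the coefficients of $v$. By dominated convergence it is jointly continuous in $L^2$. Also $\|K_v\|_2\ge\|v\|_{L^2[-1,1]}-C$, so minimizers exist and their coefficients are locally bounded.

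A minimizing $K_v$ has least norm in the convex set $\{\psi'-v-g:\ v\in V,\ |g(x)|\le L|x|^s\}\cap L^2$. It is therefore unique, and continuity in $\eta$ follows.

Suppose $K=0$. Then $\psi'(x)=v^*(0)+O(|x|^\gamma|\log|x||)$ near $0$. This is impossible: $\psi'$ is unbounded if $\gamma<1$, has a jump if $\gamma=1$, and has exact order $|x|^{\gamma-1}$ if $\gamma>1$.

Differentiating $\|K_v\|_2^2$ at $v^*$ gives $\int Kv=0$. Where $K\neq0$, we have $K=\psi'-v^*-L|x|^s\operatorname{sgn}K$. With $B=L\int|K||x|^s$, this yields $J^2=N-B$. The space $V$ is stable under $v\mapsto xv'$, so integration by parts on each half-line gives

$$-J^2/2=\int xKK'=(\gamma-1)N-sB.$$

These two equations give the stated identities. □

We shall use the inequality of (Volkonskii and Rozanov, 1959). If complex variables $Y_1,\dots,Y_q$ of modulus at most one depend on successive time blocks at distance at least $m$ from one another, then

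$$\Big|\mathbb E\prod Y_j-\prod\mathbb EY_j\Big|\le16q\,\alpha(m). \tag{5.1}$$

**Proof of Lemma 3.2.** We may take $\epsilon$ small. Let $x=|I|$, and cut the sample into blocks of length $m=\lceil n^{\epsilon+1/(1+\rho)}\rceil$. By H3, H4 and (2.3), the variances of the block counts sum to at most

$$Cn\Big(x+\sum_{k\le m}\min(x^2,k^{-\rho})\Big)\le C\ell n^\epsilon\,(nx\nu(x))^2=:v.$$

Let $T$ be the centered count over the odd blocks. By (5.1), $|1-\mathbb Ee^{iuT}|\le u^2v/2+Cnm^{-1-\rho}$. Hence

$$\mathbb P(|T|>y)\le\frac y2\int_{-2/y}^{2/y}(1-\operatorname{Re}\mathbb Ee^{iuT})\,du\le\frac{Cv}{y^2}+Cn^{-\epsilon(1+\rho)}.$$

The even blocks obey the same bound. Take $y=n^{1+\epsilon}x\nu(x)/2$. □

**Proof of Lemma 3.3.** Choose $1/(1+\rho)<b_1<b_2<1$, with $b_2=1/3$ if $\rho>2$ and $b_2<b$ otherwise. Let $m=\lfloor n^{b_1}\rfloor$. Write $\phi_n=\phi^{\rm in}+\phi^{\rm out}$, where $\phi^{\rm in}$ is the restriction to $|x-\theta|\le n^{-b_2}$. If $\rho\le2$, then $\phi^{\rm out}=0$ for large $n$. In both cases the Cauchy–Schwarz inequality and the envelope give

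$$m\|\phi^{\rm in}\|_1^2\to0,\qquad m\|\phi^{\rm out}\|_\infty=o(\sqrt n). \tag{5.2}$$

We claim that $\sum_{k=1}^m\sup_i|\operatorname{cov}(\phi_n(X_i),\phi_n(X_{i+k}))|\to0$. For $\rho\le2$ this follows from H3 and (5.2). For $\rho>2$, cut $\phi_n$ into pieces on dyadic shells around $\theta$. Two shells of radii $x$ and $y$ contribute at most

$$C(xy)^{-1/2}\sum_k\min(xy,k^{-\rho})\le C(xy)^{1/2-1/\rho}.$$

The sum of these bounds over dyadic $x,y\le Cn^{-b}$ tends to $0$, which proves the claim. So the sum over any block of length $k\le m$ has variance $k(a\sigma^2+o(1))$, uniformly.

Alternate large blocks of length $m$ with small blocks of length $\lfloor m/\ell\rfloor$. Since $(n/m)\alpha(\lfloor m/\ell\rfloor)\to0$, (5.1) lets us treat the blocks of either kind as independent. The small blocks have total variance $o(n)$ and are negligible.

It remains to check Lindeberg's condition. Let $T$ be the centered sum over a large block, and let $Y=\sum|\phi^{\rm in}(X_i)|$ over that block. By (5.2), $|T|\le Y+o(\sqrt n)$. On $\{|T|>\epsilon\sqrt n\}$, for large $n$, we thus have $|T|\le2Y$ and $Y\ge2\|\phi_n\|_\infty$. On this event the diagonal terms make up at most half of $Y^2$, so

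$$T^2\le8\sum_{i\ne j}|\phi^{\rm in}(X_i)\phi^{\rm in}(X_j)|.$$

By H3, the right side has expectation $O(m^2\|\phi^{\rm in}\|_1^2)=o(m)$. The sum over all blocks is $o(n)$, as required. □

**Proof of Lemma 3.4.** *Step 1.* By H4, $\operatorname{var}F_n(x)\le Cn^{-c}$. Chebyshev's inequality at $\lceil n^{c/4}\rceil$ equally spaced quantiles gives $\sup|F_n-\mathbb EF_n|=O_P(n^{-c/4})$. So, with probability tending to one,

$$|D(I)-f(I)|\le|I|^\gamma \tag{5.3}$$

for every bin at level $j_0$.

Let $j_1$ be the last level with $2^{-j_1}\ge n^{\epsilon/2}r$. For $j\le j_1$ we have $\nu(2^{-j})\le r^\gamma\le n^{-\epsilon\gamma/2}2^{-j\gamma}$. By Lemma 3.2, with probability tending to one, (5.3) also holds for the $O(\ell^2)$ bins of levels $j_0<j\le j_1$ whose midpoints are within $2\ell2^{-j}$ of $\theta$.

Suppose that at level $j\le j_1$ the bin containing $\theta$ competes and all competitors satisfy (5.3). Then the winner has $f(I)\ge a-C2^{-j\gamma}$, so $|t_j-\theta|\le C'2^{-j}$ by (2.1). For large $n$ the supposition therefore passes to the next level, up to $j_1$. The later moves total at most $\ell2^{-j_1}$. Thus

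$$|\tilde\theta-\theta|\le C\ell n^{\epsilon/2}r=o(h/\ell^2),$$

which proves the claims about $t$. Lemma 3.2, applied at both values of $t$, gives $h^{-\gamma}Z=O_P(n^{-c})$.

*Step 2.* The equations read $G(\xi)=Y$, where

$$G_{\pm,k}(\xi)=2^{-k}\int_0^{2^k}U_\xi(\pm y)\,dy$$

and $Y$ lists the six numbers $h^{-\gamma}(D(I)-a)$. By H1,

$$|Y-G(\xi_n)|\le Ch^{-\gamma}(h^s+Z)=O_P(n^{-c}).$$

The map $G$ is $C^1$, because $|y|^{1+\gamma}$ is $C^1$ in $(y,\gamma)$ for $\gamma>0$. At $\xi_0=\lim\xi_n$, with the parameters of $\eta_0$,

$$dG_{\pm,k}=dA\pm c_\pm2^{k(\gamma-1)}du-2^{k\gamma}(x_\pm+ky_\pm),$$

where $(x_\pm,y_\pm)$ is an invertible linear image of $(dC_\pm,d\gamma_\pm)$. With $\zeta=2^{-\gamma}$,

$$dG_{\pm,0}-2\zeta\,dG_{\pm,1}+\zeta^2dG_{\pm,2}=(1-\zeta)^2dA\pm c_\pm\,du/4 .$$

So $dG=0$ forces $dA=du=0$, and then $d\xi=0$. The inverse function theorem gives a unique solution near $\xi_0$, within $C|Y-G(\xi_n)|$ of $\xi_n$. It meets the constraints of Step 2 with probability tending to one.

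Conversely, any solution that meets the constraints satisfies, for $k=0,1$,

$$Y_{\pm,k}-Y_{\pm,k+1}=C_\pm2^{k\gamma_\pm}\frac{2^{\gamma_\pm}-1}{1+\gamma_\pm}+O\Big(\frac{C_-\vee C_+}{\ell}\Big).$$

The left side equals $c_\pm2^{k\gamma}(2^\gamma-1)/(1+\gamma)+o_P(1)$. On the side with the larger $C_\pm$, the relative error is $O(\ell^{-1/2})$. The ratio of the two equations on that side gives $\gamma_\pm=\gamma+o_P(1)$, and then $C_\pm=c_\pm+o_P(1)$. The error term is therefore $o_P(1)$, so the same conclusions hold on the other side, and finally $A=o_P(1)$. The solution is thus the local one. Passing to $\bar\xi$ only replaces one or two coordinates by others that estimate the same number. □

**Proof of Theorem 4.1.** Here $r=n^{-1/(2\gamma+1)}$, so Lemma 3.4 applies with the width $h_0$. Lemma 3.3 applies with $b=1/(2s+1)$ and gives $Z=O_P(h_0^s)$. Therefore

$$|\bar\xi-\xi_n|=O_P(h_0^{s-\gamma}),\qquad\bar\theta-\theta=O_P(w_n),\qquad\bar\eta-\eta=O_P(n^{-c}).$$

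Let $h=h_n(\eta)$. Since $\hat\eta-\eta=O_P(\ell^{-2})$, the ratios $\hat h/h$, $\hat h^{\hat\gamma}\hat N/(h^\gamma N)$ and $w_n(\hat\eta)/w_n$ tend to one in probability.

With probability tending to one, $(t,\hat\eta)$ takes one of a bounded number of deterministic values. For each of them, let

$$k(y)=\hat K\big((\theta+hy-t)/\hat h\big).$$

By Lemma 3.1, $k$ has uniformly bounded support and tends in $L^2$ to the kernel of $\eta_0$. The clipping and the bound $|t-\theta|\le Ch/\ell^2$ give $|k(y)|\le\min(\ell,C|y|^{-1/2})$.

The integral in (2.4) equals $T_1+T_2+T_3$, where

$$T_1=\frac1nS_n\Big(k\Big(\frac{\cdot-\theta}h\Big)\Big),\qquad T_2=h\int k(y)W(hy)\,dy,$$

$$T_3=\int k\Big(\frac{x-\theta}h\Big)\big(a-\psi(x-\theta)-\bar f(x)\big)\,dx .$$

Apply Lemma 3.3 to $h^{-1/2}k((\cdot-\theta)/h)$ for one deterministic choice of $k$, and with $\sigma=0$ to the differences between choices. By (2.2),

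$$T_1=J\sqrt{ah/n}\;G_n=h^{s+1}J^2G_n/z,\qquad G_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$

By H1, $T_2=h^{s+1}(NB_n+o_P(1))$, and $|B_n|\le1-2\mu$ by Lemma 3.1.

Since $\gamma>1/2$, the derivative $\psi'$ is locally square integrable. So $\xi\mapsto U_\xi$ is $C^1$ near $\xi_0$ as a map into $L^2$ of any bounded interval. Taking $\psi'$ and $V$ at $\eta_0$, we obtain in that space

$$U_{\xi_n}-U_{\bar\xi}=\frac{\theta-\bar\theta}{h_0}\,\psi'+v+o_P(h_0^{s-\gamma}),$$

where $v\in V$ has coefficients $O_P(h_0^{s-\gamma})$. The space $V$ is invariant under dilations and is orthogonal to the limiting kernel. Hence

$$T_3=h^\gamma N(\theta-\bar\theta)+o_P(h^{s+1}).$$

Substituting in (2.4) and using $J^2=2\mu N$, we find

$$(\hat\theta_n-\theta)/w_n=B_n+2\mu G_n/z+o_P(1).$$

Both assertions follow. □

**Tools for the lower bounds.** We use two standard facts.

(a) If two laws in $\mathcal P_n(\eta)$ have modes $\theta<\theta'$ and affinity greater than $2p$, then $R_n(\eta)\ge(\theta'-\theta)/2$. Indeed, for any smaller $w$, the events $\{T_n>\theta+w\}$ and $\{T_n<\theta'-w\}$ cover the sample space.

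(b) Suppose that densities $g,g'$ satisfy $\sup|g'/g-1|\to0$ and $n\int(g'-g)^2/g\to\sigma^2$. By Taylor's formula and Lindeberg's theorem, the log-likelihood ratio of $n$ independent observations tends under $g$ to $\mathcal N(-\sigma^2/2,\sigma^2)$. The affinity therefore tends to $2\Phi(-\sigma/2)$.

We also need a hidden Markov construction. Let $f$ be a density with $f\le C$ on $\mathbb R$ and $f\ge c$ on $[-\delta,\delta]$. Write $u^\circ=u-f\int u$. Take a set $E\subset[-\delta,\delta]$, a function $\phi$ with $|\phi|\le1_E$, and numbers

$$1\le m\le n,\qquad 0<q\le\tfrac12,\qquad 0\le\tau\le1,\qquad Q>0,\qquad 2Q|E|\le1,\qquad 2qQ\le c.$$

Then

$$g_\pm=f+Q(1_E\pm\phi)^\circ,\qquad g_0=f-\frac{qQ}{1-q}\,1_E^\circ$$

are densities. Draw a label from $\{0,+,-\}$ with probabilities $1-q$, $q(1+\tau)/2$ and $q(1-\tau)/2$. At each later time, redraw it with probability $1/m$. Given the labels, draw the observations independently from the corresponding densities. The resulting sequence is stationary and has the following properties.

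(i) Its marginal density is $f+qQ\tau\phi^\circ$.

(ii) It satisfies H3 with constant $CqQ^2$, and $\alpha(k)\le qe^{-k/m}\le Cqm^\rho k^{-\rho}$.

(iii) The likelihood ratio of the redrawing times and labels up to time $n$, relative to $\tau=0$, has second moment $(1+q\tau^2)(1+q\tau^2/m)^{n-1}\le\exp(2nq\tau^2/m)$.

To see (ii), note that the covariance of two functions of the label at lag $k$ is $(1-1/m)^k$ times their covariance at lag $0$. A function of the label has variance at most $q$ times its squared oscillation. Apply this to the values of the three densities at given points, and to the conditional probabilities of past and future events given the label.

**Proof of Lemma 3.5.** Put $x_j=2^{j-1}/n$, $E_1=[-2x_1,2x_1]$, and $E_j=\{x_j<|x|\le2x_j\}$ for $j\ge2$. The first $k=O(\ell)$ of these sets cover the support of $\Delta_1$ and lie in $[-\delta,\delta]$.

We build independent stationary sequences indexed by $0,\dots,k$. At each time, independently, we observe sequence $j\ge1$ with probability $\omega_j=\ell^{-2}$, and sequence $0$ with probability $\omega_0=1-k\ell^{-2}\to1$. Under the first law all marginals are $f_0$. Under the second they are

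$$f_0+\Delta_0^\circ/\omega_0\quad(j=0),\qquad f_0+\ell^2(\Delta_11_{E_j})^\circ\quad(j\ge1).$$

Since $\int(\Delta_0+\Delta_1)=0$, the observed marginals are the required ones. Sequence $0$ consists of independent variables, and its affinity tends to $2\Phi(-\sigma/2)$ by (b).

For $j\ge1$ let $d=\ell^2n^{-\epsilon}\nu(x_j)$ and $\phi=\ell^2\Delta_11_{E_j}/d$, so that $|\phi|\le1_{E_j}$. If $n\nu(x_j)^2=1/x_j$, use independent variables again. Then $n$ times the chi-square divergence of the marginals is $O(nd^2x_j)=O(\ell^4n^{-2\epsilon})$.

Otherwise let $m$ attain the inner maximum in (2.3). Use the hidden Markov construction with $E=E_j$ and

$$q=n^{-\epsilon/2}m^{-\rho},\qquad Q=\tfrac18\min(m^{\rho/2},1/x_j).$$

Take $\tau=0$ under the first law and $\tau=d/(qQ)$ under the second. Then $mqQ^2=n^{1-\epsilon/2}\nu(x_j)^2/64$, whence

$$nq\tau^2/m=64\,\ell^4n^{-3\epsilon/2}.$$

Since $nq/m\ge n^{-\epsilon/2}$, we have $\tau\to0$. Also $qQ$, $qQ^2$ and $qm^\rho$ are at most $n^{-\epsilon/2}$.

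By (ii) and (iii), each sequence $j\ge1$ thus satisfies H3 and H4 with constant $O(n^{-c})$, and its two laws up to time $n$ are $O(n^{-c})$ apart in total variation. For the observed sequence, the difference in H3 is the sum of the components' differences with weights $\omega_j^2$. Total variation distances are subadditive over independent components, and so are strong mixing coefficients (Bradley, 2005, Section 5). Since $k=O(\ell)$, the lemma follows. □

**Proof of Theorem 4.2.** The ratio $w_n(\eta')/w_n(\eta)$ tends to one uniformly for $|\eta'-\eta|\le\ell^{-2}$. So Theorem 4.1 gives $\limsup R_n/w_n\le1$ when $\rho>\min(2,2s)$.

*Lower bound for independent data.* Fix $\omega>0$, and put $h=\omega h_n(\eta)$ and $\lambda=h^{s-\gamma}$. At $\xi_0=(0,0,c_-,c_+,\gamma,\gamma)$, the derivatives of $U_\xi$ in the shape directions of the model span $V$. We can therefore choose $\xi_\pm=\xi_0+O(\lambda)$ within the model, with $u=\pm\lambda$, such that

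$$U_{\xi_\pm}+\psi=\pm\lambda(\psi'-v^*)+o(\lambda)$$

in $L^2$ of every bounded interval. Since $\lambda\log n\to0$, there is a constant $B$ such that $K$ is supported in $[-B,B]$ and, for $B\le|y|\le2\delta/h$,

$$|U_{\xi_\pm}(y)+\psi(y)|\le C\lambda|y|^\gamma\log|y|\le\tfrac12L\lambda|y\mp\lambda|^s. \tag{5.4}$$

Define

$$d_\pm(y)=\operatorname{soft}\big(U_{\xi_\pm}(y)+\psi(y);\,L\lambda|y\mp\lambda|^s\big)\,1_{\{|y|\le B\}}.$$

Then $d_\pm/\lambda\to\pm K$ in $L^2$. As $\int K=0$, we have $\int d_\pm=o(\lambda)$. Subtract the value of this integral from $d_\pm$ on $(B,B+1]$, and set

$$f_\pm(x)=f_0(x)+h^\gamma d_\pm(x/h).$$

For large $n$ these are densities. By the definition of soft thresholding and the slack in (5.4),

$$|-\psi(y)+d_\pm(y)-U_{\xi_\pm}(y)|\le L\lambda|y\mp\lambda|^s\qquad(|y|\le2\delta/h).$$

This gives H1 with mode $\pm h\lambda=\pm\omega^{s+1-\gamma}w_n$ and with a shape within $O(\lambda\log n)$ of $\eta$. H2 holds because $L\delta^s<\psi(\pm\delta)$.

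Fact (b) applies to $f_-$ and $f_+$ with

$$\sigma^2=4J^2nh^{2s+1}/a=4z^2\omega^{2s+1}.$$

For $\omega<1$ the limiting affinity exceeds $2p$. Applying (a) and letting $\omega\uparrow1$ gives $\liminf R_n/w_n\ge1$.

*Necessity of the mixing condition.* The class grows as $\rho$ decreases, so we may take $\rho=\min(2,2s)$. Let $1\le\omega\le2$. Use the hidden Markov construction with

$$f=f_-,\quad E=[-Bh,Bh],\quad\phi=\operatorname{sgn}K(\cdot/h),\quad m=1/h,\quad q=c_1h^\rho,\quad Q=c_1h^{-\rho/2}.$$

Since $\rho\le2$, a small fixed $c_1$ ensures $2Q|E|\le1$, H3 and H4.

The first law has $\tau=0$. For the second, fix $0<\epsilon\le c_1^2$ and take $\tau=\epsilon h^s/(qQ)$, which is at most one because $\rho\le2s$. In the second law, also replace $g_0$ by

$$g_0'=g_0+\frac{f_+-f_--\epsilon h^s\phi^\circ}{1-q}.$$

Its marginal is then $f_+$. Property (ii) persists, since $g_0'/g_0\to1$ uniformly and $Q\to\infty$.

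Now reveal the redrawing times, the labels, and an independent sample of size $n$ from $g_0$ or $g_0'$. The observations can be generated from these by the same rule under both laws, so this can only decrease the affinity. The likelihood ratio is a product $\Lambda_1\Lambda_2$ of independent factors.

By (iii), the label factor $\Lambda_1$ has mean one and variance $O(\epsilon^2)$. By (b), $\log\Lambda_2$ tends to $\mathcal N(-\sigma^2/2,\sigma^2)$, where

$$\sigma=\omega^{s+1/2}\frac zJ\,\|2K-\epsilon\operatorname{sgn}K\|_2\le2z\,\omega^{s+1/2}(1-c\epsilon)$$

for small $\epsilon$. By monotonicity, $\mathbb E\min(1,y\Lambda_2)$ converges uniformly in $y\ge0$ to a function $\Psi$. This function satisfies

$$\Psi(1)=2\Phi(-\sigma/2),\qquad\Psi'(y)=\Phi(-\sigma/2-\sigma^{-1}\log y).$$

In particular $\Psi''$ is bounded, uniformly for small $\epsilon$. Hence the affinity $\mathbb E\min(1,\Lambda_1\Lambda_2)$ is at least

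$$2\Phi\big(-z\,\omega^{s+1/2}(1-c\epsilon)\big)-C\epsilon^2-o(1).$$

Choose $\epsilon$ small and then $\omega>1$ close to one, so that the limit exceeds $2p$. By (a), $\liminf R_n/w_n\ge\omega^{s+1-\gamma}>1$. □

**Proof of Corollary 4.1.** The kernel $K_0$ is odd and $V$ consists of even functions. So $v=0$ is a critical point, and hence a minimizer, of the convex function $\|K_v\|_2^2$. With $x_0=(\gamma c_+/L)^{1/(s+1-\gamma)}$,

$$J^2=2\int_0^{x_0}(\gamma c_+x^{\gamma-1}-Lx^s)^2dx=\frac{4(s+1-\gamma)^2L^2x_0^{2s+1}}{(2\gamma-1)(2s+1)(s+\gamma)}.$$

Insert this in (2.2). Since $v^*=0$, the densities $f_\pm$ above can both be given exactly the shape $\eta$. □

The last two lower bounds use one more perturbation. For $H\to0$ and $0<d=o(H^{s+1-\gamma})$, let

$$\Delta=\big(\psi-\psi(\cdot-d)\big)1_{[-H,H]}-b\,1_{(H,2H]},$$

where $b=O(dH^{\gamma-1})$ is chosen so that $\int\Delta=0$. Then

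$$|\Delta(x)|\le Cd\,(|x|\vee d)^{\gamma-1}. \tag{5.5}$$

On $[-H,H]$ we have $f_0+\Delta=a-\psi(\cdot-d)$. For $H<|x|\le2\delta$, the difference of these two functions is $O(d|x|^{\gamma-1})=o(|x-d|^s)$, uniformly. So for large $n$, the density $f_0+\Delta$ satisfies H1 and H2 with shape $\eta$ and mode $d$.

**Proof of Theorem 4.3.** Let $b_0=(1-\chi)/2$. This equals $1/(2s+1)$ if $\rho>2$, and $\max\{1/(2s+1),1/(1+\rho)\}$ if $\rho<2$. Put $\Gamma=(c_-^2+c_+^2)/4$.

*Upper bound.* Take any sequence of laws in $\mathcal P_n(\eta)$. For small $\epsilon>0$, let $h=n^{-b_0-\epsilon}$ and $l=n^{-1/2+\epsilon}$, and apply Step 2 with width $h$. Here $r=n^{-1/2+o(1)}$ and $h^s\le(nh)^{-1/2}$. Lemmas 3.3 and 3.4 give

$$\bar\theta-\theta=O_P(n^{-1/2}),\qquad\sup_{|x-\theta|\le2h}|a-\psi(x-\bar\theta)-\bar f(x)|=O_P((nh)^{-1/2}), \tag{5.6}$$

where $a$ and $\psi$ refer to the true shape.

Round $\bar\theta$ down to a multiple $t'$ of $\ell n^{-1/2}$. With the constants $c_\pm$ of $\eta$, let $k(x)=\pm\frac12c_\pm|x|^{-1/2}$ for $l\le\pm x\le h$, and $k=0$ elsewhere. Then $\|k\|_1=O(\sqrt h)$ and $\|k\|_2^2=\Gamma\log(h/l)$. Define

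$$T_n=\bar\theta+\|k\|_2^{-2}\int k(x-t')\big(dF_n(x)-\bar f(x)\,dx\big).$$

The true shape is within $\ell^{-2}$ of $\eta$. By the mean value theorem, uniformly on the support of $k(\cdot-t')$,

$$\psi(x-\bar\theta)-\psi(x-\theta)=(\theta-\bar\theta)\,k(x-t')\,(1+O_P(1/\ell)).$$

Combining this with (5.6) and H1, we get

$$T_n-\theta=\frac{S_n(k(\cdot-t'))}{n\|k\|_2^2}+O_P\Big(\frac1{\ell\sqrt n}\Big).$$

With probability tending to one, $t'$ takes one of two adjacent deterministic values. The squared $L^2$ distance between the two translates of $k$ is $O(\ell n^{-1/2}/l)=o(1)$. Lemma 3.3 now gives

$$\sqrt{n/a}\,\|k\|_2\,(T_n-\theta)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

Since $\log(h/l)=(\chi/2-2\epsilon)\log n$, letting $\epsilon\downarrow0$ proves the upper bound.

*Lower bound.* Take $H=n^{-1/(2s+1)}$ and $d=2u(n\log n)^{-1/2}$ with fixed $u>0$. If $b_0=1/(2s+1)$, put $\Delta_0=\Delta$ and $\epsilon=0$. Otherwise $b_0=1/(1+\rho)$ and $\rho<2$. In that case choose a small $\epsilon>0$, and let $\Delta_0$ be the restriction of $\Delta$ to $|x|\le n^{-b_0+\epsilon}$. Put $\Delta_1=\Delta-\Delta_0$.

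On the support of $\Delta_1$,

$$n|x|\,\nu(|x|)^2\ge\min\big(n^\epsilon,(2H)^{1-2/\rho}\big)\ge n^c.$$

By (5.5), $\Delta_1$ meets the condition of Lemma 3.5. Next, $\Delta(x)=d\,\psi'(x)(1+O(d/|x|))$ for $2d\le|x|\le H$, and the remaining parts contribute $O(d^2)$ to the squared norm. Hence

$$n\|\Delta_0\|_2^2\to4u^2\Gamma(\chi/2+\epsilon).$$

By Lemma 3.5 and (a), $R_n\ge u(n\log n)^{-1/2}$ for large $n$ whenever $u^2\Gamma(\chi/2+\epsilon)<az^2$. Let $\epsilon\downarrow0$. □

**Proof of Theorem 4.4.** Put $H=n^{-\kappa(s)}$ and

$$e_n=\min_{r\le x\le H}x^{1-\gamma}\nu(x).$$

The values at the two endpoints are $r$ and $H^{s+1-\gamma}$. In logarithmic coordinates, the function being minimized is linear if $\rho\ge2$. If $\rho<2$, it is piecewise linear, and its only convex corner is at $x=n^{-1/(1+\rho)}$, where $\nu(x)=x^{\rho/2}$. This point lies in $[r,H]$ exactly when $2\gamma\le\rho\le2s$. Therefore $e_n=n^{-\mu^*}$.

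For the upper bound, let $x^*$ attain the minimum, and use Step 2 with $h=n^\epsilon x^*$ for small $\epsilon>0$. We have $(x^*)^s\le\nu(x^*)$ and $\nu(h)\le\nu(x^*)$. Lemmas 3.2 and 3.4 give $|\bar\theta-\theta|\le n^{C\epsilon}e_n$ with probability tending to one, uniformly over $\mathcal P_n(\eta)$.

For the lower bound, take $d=n^{-\epsilon}e_n$ in the definition of $\Delta$. For $r\le|x|\le2H$, (5.5) and $\nu(2H)\ge\nu(H)/2$ give $|\Delta(x)|\le Cn^{-\epsilon}\nu(|x|)$. For $|x|\le r$, since $d\le n^{-\epsilon}r$ and $r\ge1/n$,

$$|\Delta(x)|\le Cn^{-\epsilon(\gamma\wedge1)}r^\gamma\le Cn^{-\epsilon(\gamma\wedge1)}\nu(|x|\vee n^{-1}).$$

Lemma 3.5, with $\Delta_0=0$ and $\Delta_1=\Delta$, gives two laws in $\mathcal P(\eta)$ with modes $0$ and $d$ and with affinity tending to one. By (a), $R_n\ge n^{-\epsilon}e_n/2$ for large $n$. Since $\epsilon$ is arbitrary, the theorem follows. □

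## References

Abraham, C., Biau, G., Cadre, B., 2003. Simple estimation of the mode of a multivariate density. Canadian Journal of Statistics 31, 23–34.

Arias-Castro, E., Qiao, W., Zheng, L., 2022. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. Electronic Journal of Statistics 16. arXiv:2104.07870.

Armstrong, T.B., Kolesár, M., 2018. Optimal inference in a class of regression models. Econometrica 86, 655–683.

Bosq, D., Merlevède, F., Peligrad, M., 1999. Asymptotic normality for density kernel estimators in discrete and continuous time. Journal of Multivariate Analysis 68, 78–95.

Bradley, R.C., 2005. Basic properties of strong mixing conditions. A survey and some open questions. Probability Surveys 2, 107–144.

Dachian, S., Kordzakhia, N., Kutoyants, Yu.A., Novikov, A., 2018. Estimation of cusp location of stochastic processes: a survey. Statistical Inference for Stochastic Processes 21. arXiv:1711.03740.

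Donoho, D.L., 1994. Statistical estimation and optimal recovery. Annals of Statistics 22, 238–270.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. Annals of Statistics 19, 633–667.

Eddy, W.F., 1980. Optimum kernel estimators of the mode. Annals of Statistics 8, 870–882.

Ehm, W., 1996. Adaptive kernel estimation of a cusp-shaped mode. In: Applied Mathematics and Parallel Computing. Physica-Verlag.

Goldenshluger, A., Tsybakov, A., Zeevi, A., 2006. Optimal change-point estimation from indirect observations. Annals of Statistics 34, 350–372.

Huber, P.J., 1968. Robust confidence limits. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 10, 269–278.

Neumann, M.H., 1997. Optimal change-point estimation in inverse problems. Scandinavian Journal of Statistics 24, 503–521.

Parzen, E., 1962. On estimation of a probability density function and mode. Annals of Mathematical Statistics 33, 1065–1076.

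Paul, M., Kuchibhotla, A.K., 2025. Finite sample valid confidence sets of mode. arXiv:2503.23711.

Romano, J.P., 1988. On weak convergence and optimality of kernel density estimates of the mode. Annals of Statistics 16, 629–647.

Sacks, J., Ylvisaker, D., 1978. Linear estimation for approximately linear models. Annals of Statistics 6, 1122–1137.

Tsybakov, A.B., 1990. Recursive estimation of the mode of a multivariate distribution. Problems of Information Transmission 26, 31–37.

Volkonskii, V.A., Rozanov, Yu.A., 1959. Some limit theorems for random functions, I. Theory of Probability and its Applications 4, 178–197.

Younso, A. Consistency of the frequency polygon estimators of density mode for strongly mixing processes.

Ziegler, K., 2003. On kernel estimation of curves with non-smooth peaks. Preprint M 03/13, Technische Universität Ilmenau.
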